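# THE PRICE OF UNKNOWN NOISE: TIGHT BOUNDS FOR SEARCH USING POLICY AND VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A⋆MCTS finds the best leaf of a $K$-ary tree of depth $D$ with probability $1-\beta$, provided that the error distributions of its networks are known. We determine the cost of dropping this assumption. We keep exact leaf values and independent errors, identically distributed within each depth, but require correctness for all error distributions. Let $r=1$ for a value network alone and $r=2$ when a policy network is added, and count calls to both. For fixed $K$ and $\beta\le 1/4$, we prove that the expected number of calls is at least of order

$$\min\{K^D,\ K^{\sqrt2\,x}+DK^{x}\},\qquad x=\sqrt{\log_K(1/\beta)/r},$$

on every tree, whenever the errors have densities. We also give an algorithm that needs no information about the noise. It matches this bound up to a constant factor on the constant gap and generative models of A⋆MCTS, under Gaussian noise that decays with depth $d$ exponentially or as $d^{-\gamma}$ with $\gamma>1$.

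## 1 INTRODUCTION

Search guided by value and policy networks is central to systems such as AlphaGo Zero (Silver et al., 2017). A⋆MCTS (Anonymous, n.d.) gives guarantees for such search by modelling each prediction as the true value plus a fixed random error. Its exploration bonus is a quantile of the error distribution, which is assumed known at every depth. Adapting to the noise is left there as future work.

Adaptation is difficult for two reasons. Asking a network twice gives the same answer, and the true value of an internal state is never observed. In particular, the algorithm cannot directly measure how often a network makes a large mistake.

We show how far this assumption can be removed. Reliable search is possible with no knowledge of the error distributions, but its cost grows as $\exp(\Theta(\sqrt{\log(1/\beta)}))$ until the search becomes exhaustive. On the two reward models of A⋆MCTS, our upper and lower bounds agree up to a constant factor, uniformly in $D$ and $\beta$.

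For example, take the constant gap model with Gaussian noise of standard deviation $d^{-\gamma}$, $\gamma>1$, a value network alone, and $\beta=1/D$. With high probability A⋆MCTS uses $O(D)$ calls. Without knowledge of the noise, the optimal cost is $\Theta(De^{\sqrt{\ln K\ln D}})$.

The bounds also quantify the benefit of a policy network with independent errors. On these models, adding one has the same effect on the optimal cost as relaxing $\beta$ to $\sqrt\beta$ in the formula above.

## 2 BACKGROUND AND RELATED WORK

The analysis of A⋆ with independent heuristic errors goes back to Huyn et al. (1980), and Karp & Pearl (1983) analyze pruning with bounded lookahead. Arias-Castro et al. (2008) and Boczkowski et al. (2016) combine persistent noisy evidence along the paths of a tree, under specified noise models. Chen & Chen (2026) search with a deterministic evaluator whose error has a depth-dependent envelope. They note that uniform bounds on Bellman residuals supply such an envelope. We observe only a sample of the residuals.

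Adaptation to unknown noise has been studied in planning (Bartlett et al., 2019) and best-arm identification (Jourdan et al., 2022). In those settings, fresh samples of the same quantity are available.

The closest distribution-free methods use conformal prediction to calibrate pruning (Qian et al., 2026; Kien & Trung, 2026). They rely on labelled calibration tasks, and split-conformal calibration at level $\beta$ needs at least $1/\beta-1$ examples. Our independence assumption is stronger than theirs. In exchange, we calibrate on the tree being searched, without labels, and our dependence on $1/\beta$ is subpolynomial.

We borrow three standard ideas. Hiding an alternative behind rare outliers follows Bahadur & Savage (1956). Lemma 2 is a variant of the rank argument behind tolerance limits and conformal prediction (Wilks, 1941; Vovk et al., 2005). Interleaving runs at geometric speeds follows Levin (1973).

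## 3 PRELIMINARIES AND SUMMARY OF CONTRIBUTIONS

The tree is complete, with branching factor $K\ge2$ and depth $D\ge1$. The value $V_s$ of a node is the largest leaf reward below it. The optimal leaf $l^*$ is unique and has value $V^*$. We write $\Delta_s=V^*-V_s$, and $s_i$ for the ancestor of $s$ at depth $i$.

A *value call* at $s$ returns $U_s=V_s+X_s$, where $X_s=0$ at leaves. A *policy call* at an internal node returns the probabilities $p_s\propto\exp(V_s+X^\pi_s)$ of its children. All errors are independent and are drawn once. At depth $d$, value errors have law $F_d$ and policy errors have law $F_d^\pi$. Any node may be queried.

We set $r=1$ if only value calls are available and $r=2$ if both kinds are. The cost $N$ is the total number of calls. Anonymous (n.d.) counts value calls only. Counting policy calls too increases the cost of its algorithms by a factor of at most $3/2$.

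**Definition.** An algorithm is *$\beta$-safe* if, for every tree and all laws $F_d,F_d^\pi$, it returns $l^*$ and $V^*$ with probability at least $1-\beta$.

Throughout, $0<\beta\le1/4$.

| Symbol | Meaning |
|---|---|
| $x$ | $\sqrt{\log_K(1/\beta)/r}$ |
| $\Phi$ | $\min\{K^D,\ K^{\sqrt2x}+DK^x\}$ |
| $\mathcal C(s)$ | the children of $s$ |
| $s'$ | the next sibling of $s$ in cyclic order |
| $Z_d$ | $\sum_{s\text{ of depth }d}e^{-\kappa d\Delta_s}$, a soft count of near-optimal nodes, with parameter $\kappa>0$ |

*Table 1: Main notation.*

### 3.1 Main Contributions

- Section 4 shows that every safe algorithm needs $\Omega(\Phi)$ calls on every tree, if the noise has densities (Theorem 1).
- Section 5 gives a safe algorithm (Theorem 2). It uses $O(\Phi)$ calls when the noise is sub-Gaussian of scale $O(d^{-\gamma})$ with $\gamma>1$ and $\mathbb E Z_d^2$ is bounded (Theorem 3).
- Section 6 verifies these conditions for the constant gap and generative models, and compares the result with the case of known noise.

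## 4 A LOWER BOUND FOR FINDING $V^*$

An algorithm that sees $n$ nodes at some depth cannot rule out outliers of frequency $1/n$ there. Such outliers can disguise a better path for $h$ consecutive depths, in all $r$ networks, with probability about $n^{-rh}$. Looking beyond the disguise costs about $n=K^h$ calls. Solving $K^{-rh^2}=\beta$ gives $h=x$, and this price must be paid at each depth where the hidden path could branch off.

Near the root the situation is worse, because depth $d$ contains only $K^d$ nodes. The disguise then has probability about $\prod_{d\le h}K^{-rd}$, which gives $h=\sqrt2x$.

**Theorem 1.** *Fix any tree and any noise laws that have densities at all depths less than $D$. On this instance, every $\beta$-safe algorithm satisfies*

$$\mathbb E[N]>\frac{\Phi}{64K^6}.$$

*Moreover, the probability that it returns the correct answer within $\Phi/(64K^6)$ calls is less than $3/4$.*

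The bound holds however small the actual noise is, and even for an algorithm designed for the given instance. The proof is in Appendix 8.1. Remarks there extend the term $K^{\sqrt2x}$ to approximating $V^*$ and to finding the optimal first action.

## 5 FINDING $V^*$ WITHOUT KNOWING THE NOISE

Our algorithm audits the networks using the identity $V_s=\max_{c\in\mathcal C(s)}V_c$. An audit of $n$ nodes makes one comparison reliable up to probability $O(n^{-r})$, which is far from enough. We therefore delete a path only when it loses to one rival path at many consecutive depths, so that these probabilities multiply.

**Windows.** A *stage* has an integer parameter $m\ge13$. Put

$$L=\lceil\sqrt2\,m\rceil,\qquad h_d=\min\{d,\max\{m,\,2L-d\}\},\qquad j_d=d-h_d .$$

Thus $h_d$ rises to $L$, falls to $m$, and then stays there. Note that $L\le 3m/2$. For $d\ge L$, the *window* at $d$ consists of the depths $j_d+1,\dots,d$.

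**Audits.** For $1\le d<D$, fix a set $T_d$ of $K^{h_d-1}$ nodes of depth $d$ with distinct parents. Define

$$W_d=2\max_{a\in T_d}\Big|U_a-\max_{c\in\mathcal C(a)}U_c\Big|.$$

When $r=2$, the policy network gives a second estimate of each value, which we also audit:

$$\widetilde U_s=U_{s'}+\ln(p_s/p_{s'})=V_s+X_{s'}+X_s^\pi-X_{s'}^\pi,\qquad \widetilde W_d=2\max_{a\in T_d}|\widetilde U_a-U_a|.$$

**Comparisons.** For nodes $s,t$ of depth $d$, we say that $t$ *beats* $s$ if

$$U_t-U_s>\max\{W_d,1/d\}$$

and, when $r=2$, also $\widetilde U_t-\widetilde U_s>W_d+2\widetilde W_d$.

**Algorithm 1: Stage$(m)$**

1. If $L\ge D$, read all leaves and return the best one with its value.
2. Perform all audits. If $W_d>1/d$ for more than $K^m$ depths, give up.
3. Let $g_0$ be the root and $B_0=\{g_0\}$.
4. For $d=1,\dots,D$:
   - Let $B_d$ be the set of children of nodes in $B_{d-1}$. If it is empty, give up.
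   - Let the *leader* $g_d$ maximize $U$ on $B_d$, breaking ties in a fixed order.
   - If $L\le d<D$, delete every $s\in B_d$ for which there is a depth-$d$ descendant $t$ of $g_{j_d}$ such that $t_i$ beats $s_i$ for all $j_d<i\le d$.
5. Return $g_D$ and $U_{g_D}$.

**Algorithm 2: Audited Search**

1. For $k=0,1,\dots$, let $m_k=\lceil x\rceil+12+k$.
2. Interleave the stages. Time slot $2^k(2i-1)$ is reserved for the $i$-th call of Stage$(m_k)$. Repeated calls are answered from memory.
3. Stop with the first answer returned by any stage.

Algorithm 2 is deterministic, and its only parameters are $K,D,r,\beta$.

**Theorem 2.** *Algorithm 2 is $\beta$-safe.*

No moment, symmetry or decay condition is needed for correctness. Such conditions affect only the cost.

**Theorem 3.** *Let $\sigma,\kappa>0$ and $\gamma>1$, and put $\sigma_d=\sigma d^{-\gamma}$. Suppose that every error $X$ at depth $d\ge1$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma_d^2/2}$ for all real $\lambda$. Let the tree be fixed, or random and independent of the errors, with $\mathbb EZ_d^2\le M$ for all $d$. Then Algorithm 2 satisfies*

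$$\mathbb E[N]\le CM\Phi,$$

*where $C$ depends only on $K,\sigma,\gamma,\kappa$.*

This expectation includes the runs in which a stage loses the optimal path. The proofs are in Appendices 8.2–8.4.

## 6 MODELS

The noise models of Anonymous (n.d.) are centered Gaussian, with standard deviation $d^{-\gamma}$ for $\gamma>1$ or $\alpha^{-d}$ for $\alpha>1$. The root may carry any nondegenerate Gaussian error. Both models satisfy the noise conditions of Theorems 1 and 3, so it remains to bound $Z_d$.

### 6.1 Constant Gap Model

One leaf has reward $\eta>0$ and all others have reward $0$. With $\kappa=(\ln K)/\eta$, we get $Z_d\le1+K^de^{-\kappa d\eta}=2$.

### 6.2 Generative Model

One child of each node inherits its value. Each other child loses an independent amount $Y$, uniform on $[0,\eta]$.

Take $\kappa=K^2/\eta$, fix $d\ge1$, and let $S_i$ be the sum of $e^{-\kappa d\Delta_s}$ over depth $i$. Passing from $S_i$ to $S_{i+1}$ multiplies each term by a fresh copy of $1+\xi$, where $\xi$ is a sum of $K-1$ copies of $e^{-\kappa dY}$. Since $0\le\xi\le K-1$ and $\mathbb E\xi\le(K-1)/(\kappa d\eta)$,

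$$\mathbb E(1+\xi)^2\le1+(K+1)\mathbb E\xi\le1+1/d.$$

Minkowski's inequality, applied conditionally on the first $i$ depths, gives $\mathbb ES_{i+1}^2\le(1+1/d)\mathbb ES_i^2$. Hence $\mathbb EZ_d^2=\mathbb ES_d^2\le e$.

**Corollary 1.** *For either reward model and either noise model, the least expected cost of a $\beta$-safe algorithm is $\Theta(\Phi)$. The constants depend on $K$, $\eta$, and $\gamma$ or $\alpha$, but not on $D$ or $\beta$.*

### 6.3 Comparison with Known Noise

Consider the constant gap model with $r=1$. Given the Gaussian standard deviations $\sigma_d$, A⋆MCTS can use the bonus $c_d=\sigma_d\sqrt{2\ln(2DK^d/\beta)}$. With probability at least $1-\beta$, all errors are bounded by their bonuses, and only nodes with $\Delta_s\le2c_d$ are expanded. The cost is then $O(D+K^{d_0})$, where $2c_d<\eta$ for all $d\ge d_0$.

For polynomial decay, $d_0=O((\log(D/\beta))^{1/(2\gamma)})$. For exponential decay, $d_0=O(\log\log(D/\beta))$. Table 2 gives two consequences.

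| Noise and confidence | Known laws (with probability $1-\beta$) | Unknown laws |
|---|---|---|
| $\sigma_d=d^{-\gamma}$, $\beta=1/D$ | $O(D)$ | $\Theta(De^{\sqrt{\ln K\ln D}})$ |
| $\sigma_d=\alpha^{-d}$, $\beta=K^{-D^2/2}$ | $D^{O(1)}$ | $\Theta(K^D)$ |

*Table 2: Number of calls in the constant gap model.*

The extra cost comes from not knowing the shape of the noise. Suppose it is known to be centered Gaussian and only $\sigma_d$ is unknown. Let $\hat\sigma_d$ be the largest absolute Bellman residual among $n=\lceil3\ln(D/\beta)\rceil$ nodes of depth $d$. Conditioning on depth $d+1$ gives $\mathbb P(\hat\sigma_d<\sigma_d)\le0.69^n\le\beta/D$.

Run A⋆MCTS with $\hat\sigma_d$, using an infinite bonus at depths with fewer than $n$ nodes. With probability at least $1-2\beta$, it is correct and $\hat\sigma_d\le c_d+c_{d+1}$. Under exponential decay its cost is then $D\cdot\mathrm{polylog}(D/\beta)$.

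## 7 CONCLUSION

We determined, up to constant factors, the cost of exact search on the reward models of A⋆MCTS when the error laws are unknown. Our constants are large, and we have not evaluated the algorithm experimentally. Independence across depths is what allows weak comparisons to combine into a strong one. It remains open how much dependence between a state and its descendants can be tolerated.

## REFERENCES

Anonymous. A⋆MCTS: Search with theoretical guarantee using policy and value functions. Manuscript under double-blind review, n.d.

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

P. L. Bartlett, V. Gabillon, J. Healey, and M. Valko. Scale-free adaptive planning for deterministic dynamics & discounted rewards. In *ICML*, 2019.

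L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403, 2016.

P. Chen and X. Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.

N. Huyn, R. Dechter, and J. Pearl. Probabilistic analysis of the complexity of A⋆. *Artificial Intelligence*, 15, 1980.

M. Jourdan, R. Degenne, and E. Kaufmann. Dealing with unknown variances in best-arm identification. arXiv:2210.00974, 2022.

R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

D. H. C. Kien and H. T. Trung. CHASE: Conformal heuristic search for multi-hop evidence retrieval on knowledge graphs. arXiv:2612.09862, 2026.

L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9, 1973.

T. Qian, J. Chen, Z. Sun, and L. Wang. PAC-CF: Calibrating irreversible frontier pruning in LLM-guided search. arXiv:2604.14345, 2026.

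D. Silver et al. Mastering the game of Go without human knowledge. *Nature*, 550, 2017.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12, 1941.

## 8 APPENDIX

### 8.1 Proof of Theorem 1

We use only two properties of the algorithm:

1. On the given instance, whose law we denote by $\mathbb P$, it answers correctly with probability at least $3/4$.
2. On every instance, it gives a wrong answer with probability at most $\beta$.

Stopping without an answer after a fixed number of calls preserves property 2. The second assertion of the theorem therefore follows by applying the expectation bound to the stopped algorithm.

Say that *inspecting* $s$ reveals $U_s$ and, if $r=2$ and $s$ is not the root, the logit $V_s+X^\pi_s$. Each call can be simulated by at most $K$ inspections. Let $N_d$ be the number of distinct inspected nodes of depth $d$, so that $N'=\sum_dN_d\le KN$. The algorithm *enters* $v$ if it inspects $v$ or a descendant of $v$.

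**The alternative instance.** Let $v$ be a node of depth $k+1$ that is not on the optimal path. Raise one leaf in its subtree to $V^*+\theta$, where $\theta\ge0$. Outside this subtree only $v_0,\dots,v_k$ change, and $v_d$ rises by $H_d=\Delta_{v_d}+\theta$.

Let $I\subseteq\{0,\dots,k\}$ contain every $d$ with $H_d\neq0$, and choose $q_d\in(0,1)$ for $d\in I$. To every error at depth $d\in I$, add an independent variable that equals $H_d$, $-H_d$ or $0$ with probabilities $q_d/2$, $q_d/2$ and $1-q_d$. The errors remain independent and identically distributed within each depth. Call the resulting law $\mathbb P'$.

**Lemma 1.** *Let $E$ be an event determined by the run, on which the algorithm stops without entering $v$. Then*

$$\mathbb P'(E)\ge\mathbb E\Big[\mathbf 1_E\prod_{d\in I}\Big(\frac{q_d}{2}(1-q_d)^{N_d}\Big)^r\Big].$$

*Proof.* For $s$ outside the subtree of $v$, let $\mu_s$ and $\mu'_s$ be the laws of the observation at $s$ under $\mathbb P$ and $\mathbb P'$. Then $\mu_s'\ge w_s\mu_s$ as measures, with the following weights:

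- $w_s=(q_d/2)^r$ if $s=v_d$ with $d\in I$, since adding $-H_d$ cancels the rise;
- $w_s=(1-q_d)^r$ for the other nodes of depth $d\in I$;
- $w_s=1$ otherwise.

Fix the algorithm's random bits. The event that $E$ occurs and the inspected set equals $S$ depends only on the observations in $S$. Its $\mathbb P'$-probability is thus at least $\prod_{s\in S}w_s$ times its $\mathbb P$-probability. Sum over $S$ and average over the random bits. ∎

**Step 1: hiding a path at the root.** We show that for integers $h$,

$$\mathbb EN'>K^h/4\qquad\text{if }0\le h\le\min\{D-1,\sqrt2x-4\}.\tag{1}$$

Suppose not. There are $(K-1)K^h$ nodes of depth $h+1$ reached by a suboptimal first action. Their subtrees are disjoint, so one of them, $v$, is entered with probability at most $1/4$. Let $E$ be the event that the algorithm gives the answer that is correct under $\mathbb P$, without entering $v$. Then $\mathbb P(E)\ge1/2$.

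Apply Lemma 1 with $\theta=1$, $I=\{0,\dots,h\}$ and $q_d=K^{-d}/2$. Since $N_d\le K^d$, we have $(1-q_d)^{N_d}\ge1/2$. The answer on $E$ is wrong under $\mathbb P'$, so

$$K^{-rx^2}=\beta\ge\frac12\prod_{d=0}^h\big(K^{-d}/8\big)^r .$$

Taking logarithms gives $x^2\le1+h(h+1)/2+3(h+1)<(h+4)^2/2$. This contradicts $h\le\sqrt2x-4$.

**Step 2: hiding a path at an arbitrary depth.** We show that for integers $h$,

$$\mathbb EN'>(D-h)K^h/8\qquad\text{if }0\le h\le\min\{D-1,\max\{0,x-2\}\}.\tag{2}$$

Suppose not. For $0\le j<D-h$, let $R_j$ be the set of nodes of depth $j+h+1$ whose last ancestor on the optimal path has depth $j$. Each $R_j$ has $(K-1)K^h$ elements. The subtrees of all these nodes, over all $j$, are pairwise disjoint.

Choose $j$ uniformly and then $v\in R_j$ uniformly. The probability that $v$ is entered is at most $1/8$. The sum $N_{j+1}+\dots+N_{j+h}$ has mean at most $hK^h/8$, so it exceeds $hK^h$ with probability at most $1/8$. Hence there is a fixed pair $(j,v)$ for which the following event $E$ has $\mathbb P(E)\ge1/2$: the answer is correct under $\mathbb P$, the node $v$ is not entered, and $N_{j+1}+\dots+N_{j+h}\le hK^h$.

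Apply Lemma 1 with $\theta=0$, $I=\{j+1,\dots,j+h\}$ and $q_d=K^{-h}/2$. It gives

$$\mathbb P'(E)\ge\tfrac12\big(K^{-h}/8\big)^{rh}.$$

This exceeds $\beta$. For $h=0$ that is because $\beta\le1/4$, and otherwise it is because $1+h^2+3h<(h+2)^2\le x^2$.

The tree under $\mathbb P'$ has a tie. Break it by raising the new leaf by a further $\varepsilon>0$, keeping the noise laws fixed. Outside the subtree of $v$, this translates finitely many observations by $\varepsilon$. They have densities, and translation is continuous in $L^1$. So $E$ still has probability greater than $\beta$ for small $\varepsilon$. The answer on $E$ is now wrong, a contradiction.

**Step 3: combining the bounds.** We have

$$\mathbb EN'>K^{\min\{D,\sqrt2x\}-5}/4.$$

If $\sqrt2x\ge4$, this follows from (1) with the largest allowed $h$. Otherwise it follows from (2) with $h=0$. This settles the case $D\le\sqrt2x$.

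If $D>\sqrt2x$, take $h=\max\{0,\lfloor x\rfloor-2\}$ in (2). Then $D-h\ge D/4$, so also $\mathbb EN'>DK^{x-3}/32$. Average the two bounds and use $N'\le KN$. ∎

**Remark 1.** Step 1 works for every $\theta>0$, and its alternative has a different optimal first action. So (1) also holds for algorithms that only return the optimal first action, or only approximate $V^*$ within $\delta$ (take $\theta>2\delta$).

**Remark 2.** The alternatives preserve symmetry, zero mean and sub-Gaussian tails. The bound therefore survives promising these properties, provided the given noise has them.

In the constant gap model with $K^{-d}=O(\sigma_d^2)$, Step 1 even survives knowing every variance within a factor $1+O(\varepsilon)$. Take $q_d=\varepsilon K^{-d}/2$. This adds at most $\varepsilon(\eta+1)^2K^{-d}$ to the variance and replaces $\sqrt2x-4$ by $\sqrt2x-O_\varepsilon(1)$ in (1).

### 8.2 Comparisons at One Depth

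**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. with an arbitrary law, let $z_1,\dots,z_n$ be constants, and let $W=2\max_i|Y_i-z_i|$, with $W=0$ if $n=0$. Let $G_1,G_2$ be the absolute differences within two further independent pairs from the same law. Then*

$$\mathbb P(G_1>W)\le\frac{2}{n+2},\qquad\mathbb P(G_1>W,\ G_2>W)\le\frac{8}{(n+2)^2}.$$

*Proof.* The case $n=0$ is trivial. Let $\Psi(w)=\mathbb P(G_1<w)$. Two points that are both at distance less than $w/2$ from $z_i$ differ by less than $w$. Hence $\mathbb P(|Y_i-z_i|<w/2)^2\le\Psi(w)$, and $\mathbb P(W<w)\le\Psi(w)^{n/2}$.

The variables $\Psi(G_1),\Psi(G_2)$ are independent, and each is stochastically dominated by a uniform variable on $[0,1]$. The two probabilities are therefore at most $\int_0^1u^{n/2}du$ and $\int_0^12(1-u)u^{n/2}du$. These equal $2/(n+2)$ and $8/((n+2)(n+4))$. ∎

Fix a tree, arbitrary noise laws, and a stage with $L<D$. Let $\mathcal G_d$ be the $\sigma$-field generated by the errors at depths at least $d$. Define

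$$\rho_d=1-\sup_zF_d([z,z+1/d]).$$

The audits and comparisons at depth $d$ depend only on the errors at depths $d$ and $d+1$.

**Lemma 3.** *Let $1\le d<D$, and let $s,t$ have depth $d$ with $V_s\ge V_t$. Then:*

*(a) $\mathbb P(W_d>1/d\mid\mathcal G_{d+1})\ge\rho_d$.*

*(b) $\mathbb P(t\text{ beats }s\mid\mathcal G_{d+1})\le2\rho_d$.*

*(c) If $s$ and $t$ have different parents, then $\mathbb P(t\text{ beats }s\mid\mathcal G_{d+1})\le K^{-r(h_d-3)}$.*

*Proof.* Condition on $\mathcal G_{d+1}$. Then $W_d=2\max_{a\in T_d}|X_a-z_a|$ for the constants $z_a=\max_{c\in\mathcal C(a)}U_c-V_a$. The event $W_d\le1/d$ confines any one $X_a$ to a fixed interval of length $1/d$, which proves (a).

If $t$ beats $s$, then $X_t-X_s>\max\{W_d,1/d\}$. In particular, no interval of length $1/d$ contains both errors. A union bound proves (b).

For (c), let $n=K^{h_d-1}$. Discard the at most two audit nodes that share a parent with $s$ or $t$. This can only decrease $W_d$ and $\widetilde W_d$, and we use the decreased values below. Lemma 2 gives $\mathbb P(|X_t-X_s|>W_d)\le2/n$, which suffices for $r=1$.

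For $r=2$, beating also requires at least one of

$$|X_{t'}-X_{s'}|>W_d,\qquad|X^\pi_t-X^\pi_{t'}|>\widetilde W_d,\qquad|X^\pi_s-X^\pi_{s'}|>\widetilde W_d .$$

The nodes $s,s',t,t'$ are distinct. By Lemma 2, the first event occurs together with $|X_t-X_s|>W_d$ with probability at most $8/n^2$.

For the other two events, condition on all value errors and on $X^\pi_{a'}$ for each remaining audit node $a$. No such $a'$ is an audit node, since audit nodes have distinct parents. Each $\widetilde U_a-U_a$ is now $X_a^\pi$ minus a constant. By Lemma 2, each of the two events has conditional probability at most $2/n$.

The total is at most $8/n^2+2(2/n)^2=(4/n)^2$. Finally, $4/n\le K^{-(h_d-3)}$. ∎

### 8.3 Proof of Theorem 2

**Lemma 4.** *For $d\ge L$, the sequence $j_d$ is strictly increasing, and $\sum_{i=j_d+1}^dh_i\ge m^2$.*

*Proof.* If $d=L+q$ with $0\le q\le L-m$, then $j_d=2q\le L$, and the sum equals

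$$\frac{L(L+1)}2+\frac{q(2L-5q-3)}2 .$$

The first term is at least $m^2$. The second is nonnegative because $3L+3\le5m$.

From $d=2L-m$ onward, $j_d=d-m$. While the window starts at a depth less than $m$, advancing it replaces a term less than $m$ by $m$. Once it starts at depth at least $m$, all its $m$ terms are at least $m$. ∎

For the analysis, we define the search in step 4 of Algorithm 1 whether or not the audit test in step 2 passes. If the beam becomes empty, we take the later leaders to be arbitrary fixed nodes of the appropriate depths.

**Lemma 5.** *The probability that Stage$(m)$ passes the audit test and deletes a node of the optimal path is at most $K^{-rm(m-10)}$.*

*Proof.* We distinguish two cases according to the deterministic quantity $\rho=\sum_{d=1}^{D-1}\rho_d$.

*Case $\rho>K^{2m}$.* Let $f$ be the number of depths with $W_d>1/d$. Integrate out depths $1,2,\dots$ in turn, using Lemma 3(a). This gives $\mathbb E2^{-f}\le\prod_d(1-\rho_d/2)\le e^{-\rho/2}$. The test therefore passes with probability at most

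$$2^{K^m}e^{-K^{2m}/2}\le K^{-2m^2}.$$

*Case $\rho\le K^{2m}$.* Fix $L\le d<D$ and write $j=j_d$. The leader $g_j$ is chosen before any deletion at depth $j$. Earlier deletions use only errors at depths at most $j$. So $g_j$ is independent of $\mathcal G_{j+1}$, and we may condition on it.

There are at most $K^L$ depth-$d$ descendants $t$ of $g_j$. Fix one. If $t_{j+1}=l^*_{j+1}$, then $t$ cannot cause the deletion of $l_d^*$. Otherwise, $t_i$ and $l_i^*$ have different parents for all $i\ge j+2$.

The event that $t_i$ beats $l_i^*$ belongs to $\mathcal G_i$. Integrate out depths $j+1,\dots,d$ in turn, using Lemma 3(b) at the first depth and Lemma 3(c) at the others. The probability that $t$ wins throughout the window is at most

$$2\rho_{j+1}\prod_{i=j+2}^dK^{-r(h_i-3)}\le2\rho_{j+1}K^{-r(m^2-4L)}.$$

Here we used Lemma 4, $h_{j+1}\le L$, and the fact that the window has at most $L$ depths.

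Now sum over $t$ and $d$. The indices $j_d$ are distinct, so the total is at most $2K^{2m+L}K^{-r(m^2-4L)}$. The claim follows from $1+2m+5L\le10m$. ∎

Algorithm 2 terminates, because every sufficiently large stage is exhaustive. A stage that returns without deleting an optimal node is correct, because leaf values are exact. Since $m_k(m_k-10)\ge x^2+k+1$, Lemma 5 bounds the total error probability by $\sum_{k\ge0}\beta K^{-(k+1)}\le\beta$. ∎

### 8.4 Proof of Theorem 3

Constants $C$ depend only on $K,\sigma,\gamma,\kappa$ and may change from line to line. Probabilities and $L^2$ norms are conditional on the tree, and $\mathbb E_V$ denotes the average over the tree.

Let $\mathcal E_m$ be the event that Stage$(m)$ passes the audit test and deletes no optimal node. For an exhaustive stage this is the sure event. Let $N^{(m)}$ be the number of calls the stage makes when run alone. We will prove

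$$\mathbb E_V\big\|N^{(m)}\mathbf 1_{\mathcal E_m}\big\|_2\le CM(K^L+DK^m),\qquad\mathbb P(\mathcal E_m^c)\le CK^{-m(m-10)}.\tag{3}$$

Both bounds are immediate if $L\ge D$, so assume $L<D$.

The audits, the subtrees of the leaders, and the beams up to depth $L$ cost at most $C\sum_dK^{h_d}\le C(K^L+DK^m)$. The remaining cost is at most $C\sum_{L<d<D}|B_d|$, where $B_d$ is taken after deletion.

**Step 1: survivors have a near-optimal ancestor.** Fix $L<d<D$ and put $j=j_d\ge1$. Say that a node $u$ of depth $j+1$ *survives* if it has a descendant in $B_d$. Each such $u$ has at most $K^{h_d}$ descendants in $B_d$.

Let $\Xi_u$ be the largest absolute error, in either network, among:

- the descendants of $g_j$ and of the parent of $u$, at depths $j+1,\dots,d$;
- the nodes used in the audits of these depths.

For $i$ in the window, $W_i\le4\Xi_u$ and $\widetilde W_i\le8\Xi_u$.

Let $t$ be the depth-$d$ node on a best path below $g_j$, so that $\Delta_{t_i}=\Delta_{g_j}$ throughout the window. If $s\in B_d$ lies below $u$, then some $t_i$ in the window fails to beat $s_i$. At these nodes $U$ has error at most $\Xi_u$, and $\widetilde U$ has error at most $3\Xi_u$. Since $\Delta_u\le\Delta_{s_i}$, survival implies

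$$\Delta_u\le\Delta_{g_j}+26\,\Xi_u+\frac1{j+1}.\tag{4}$$

Set $\lambda=2\kappa(j+1)$, and note that $\lambda\sigma_j\le Cj^{1-\gamma}\le C$.

**Step 2: the leader.** On $\mathcal E_m$, the node $l_j^*$ is a candidate for $g_j$. So $g_j=v$ implies $X_v-X_{l_j^*}\ge\Delta_v$. For any $\mu\ge0$, this has probability at most $\exp(-\mu\Delta_v+\mu^2\sigma_j^2)$. Taking $\mu=2\lambda+\kappa j$ and summing over $v$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_m}e^{2\lambda\Delta_{g_j}}\big]\le CZ_j.\tag{5}$$

**Step 3: the errors in the window.** Condition on $g_j$, which is independent of all errors in $\Xi_u$. These errors lie at depths $j+1\le i\le d+1$, with at most $8K^{\min\{i,L\}}$ of them at depth $i$. Also $\sigma_j/\sigma_i\ge i/j$, and $\sum_ie^{-\min\{i,L\}}\le1$ over these at most $L+1$ depths. A union bound gives

$$\mathbb P(\Xi_u>\sigma_jy)\le\max_{j<i\le d+1}\exp\Big(C\min\{i,L\}-\frac{y^2i^2}{2j^2}\Big).$$

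Let $b=\min\{j,L\}$. Since $\min\{i,L\}\le bi/j$, the right side is at most $e^{-y^2/4}$ for $y\ge C\sqrt b$. Integrating this tail gives

$$\mathbb Ee^{52\lambda\Xi_u}\le C\omega_j,\qquad\omega_j=\exp\Big(Cj^{1-\gamma}\sqrt{\min\{j,L\}}\Big).\tag{6}$$

**Step 4: the size of the beam.** Combine (4), (5) and (6) by Markov's inequality and Cauchy–Schwarz:

$$\mathbb P(u\text{ survives},\ \mathcal E_m)\le Ce^{-\lambda\Delta_u}(Z_j\omega_j)^{1/2}.$$

By Minkowski's inequality, the $L^2$ norm of a sum of indicators is at most the sum of the square roots of their probabilities. Since $\sum_ue^{-\lambda\Delta_u/2}=Z_{j+1}$ and $Z_j,\omega_j\ge1$,

$$\big\|\,|B_d|\,\mathbf 1_{\mathcal E_m}\big\|_2\le CK^{h_d}\omega_jZ_jZ_{j+1}.$$

We have $\mathbb E_V[Z_jZ_{j+1}]\le M$. It remains to sum $K^{h_d}\omega_{j_d}$, which we do in three ranges.

- For $d=L+q\le2L-m$, the term is at most $K^{L-q}e^{C\sqrt q}$. These terms sum to $O(K^L)$.
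- For later $d$ with $j_d\le L^{1/(2\gamma-2)}$, there are at most $L^{1/(2\gamma-2)}$ terms, each at most $K^me^{C\sqrt L}$. They sum to $O(K^L)$ because $m\le L/\sqrt2$.
- For all remaining $d$, we have $\omega_{j_d}\le C$. These terms sum to $O(DK^m)$.

This proves the first bound in (3).

**Step 5: failure of a stage.** If the audit test fails, then $W_d>1/d$ for some $d>K^m$. One of the at most $2K^L$ value errors entering $W_d$ must then exceed $1/(4d)$ in absolute value. The probability of this is at most

$$4K^L\sum_{d>K^m}\exp\Big(-\frac{d^{2\gamma-2}}{32\sigma^2}\Big)\le CK^{-m^2},$$

since the sum is doubly exponentially small in $m$. Together with Lemma 5, this proves the second bound in (3).

**Step 6: interleaving.** Let $k$ be the first index for which $\mathcal E_{m_k}$ occurs. That stage returns by time $2^{k+1}N^{(m_k)}$, so this time bounds $N$. For $k\ge1$ we have $m_{k-1}\ge12+k$, and hence $\mathbb P(\mathcal E^c_{m_{k-1}})\le CK^{-k^2}$.

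Apply Cauchy–Schwarz conditionally on the tree, and then average over the tree:

$$\mathbb E[N]\le C\sum_{k\ge0}2^{k}K^{-k^2/2}\,\mathbb E_V\big\|N^{(m_k)}\mathbf 1_{\mathcal E_{m_k}}\big\|_2\le CM\big(K^{\sqrt2x}+DK^x\big)\sum_{k\ge0}2^kK^{2k-k^2/2}.$$

The last series converges. Finally, no call is repeated, so $N\le3K^D$ always. Since $M\ge1$, we conclude that $\mathbb E[N]\le CM\Phi$. ∎
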